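# Computing Exact SHAP for a Whole Data Set: A Square-Root Law and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a model with $p$ features and interactions of order at most $K$, exact SHAP values can be computed from $O(p^{\lceil K/2\rceil})$ coalition values, and this count is optimal. A user, however, pays for model predictions, and explains $n$ observations against $B$ background rows. Treating each pair separately takes order $nBp^{\lceil K/2\rceil}$ predictions. We study how many are necessary when the model may be evaluated anywhere. The answer depends on the structure of the data. For features with a bounded number of levels, the worst-case cost over weighted backgrounds is $\min\{p^K,\sqrt{nB}\,p^{K/2}\}$, up to a factor $O(\sqrt p)$. For a single baseline, we determine the cost up to a constant for every $n$, $p$ and number of levels. For continuous features and $K\ge3$, treating each pair separately is optimal, including the leading constant. For independent features and fixed-point predictions, a method based on error-correcting codes nearly attains the lower bound, which is about $B^K(1+p/B)^{\lceil K/2\rceil}$.

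## 1 Introduction

SHAP (Lundberg & Lee, 2017) is rarely computed for one prediction only. A lender explains every declined application, and a model validator explains a whole test set. In kernel SHAP, each explanation is also an average over a background distribution. The number of model predictions is therefore a product of three terms: observations, background rows and coalitions.

The last term is well understood. Hu & Wang (2023) showed that for a model of order $K$, it suffices to evaluate the $O(p^{\lceil K/2\rceil})$ smallest and largest coalitions. Uribarri & Matakos (2026) proved a matching lower bound, and gave rules that use the two tails unequally. Their lower bound concerns one explanation and methods that see only coalition values. It leaves open whether explanations can share predictions, and whether it helps to mix many data rows in one input.

Sharing is known to help when more is known about the model, for example for trees (Zern, Broelemann, & Kasneci, 2023) and for sparse Fourier representations (Gorji, Amrollahi, & Krause, 2025). It also helps when approximate values suffice (Jethani et al., 2022). We consider exact values for a black-box model of which only the order is known. To our knowledge, the prediction cost of this problem has not been determined before. Our contributions are:

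a. We determine the cost of baseline SHAP for $n$ observations with $L$ levels per feature, up to a constant depending only on $K$. The result holds for worst-case data and for random data.

b. We prove a square-root law for kernel SHAP with discrete features. The factor $nB$ can be replaced by $\sqrt{nB}$, and this is optimal for general background weights.

c. We prove that with continuous features and $K\ge3$, no algorithm improves on the order-$K$ rules to leading order.

d. For independent features, we give nearly matching upper and lower bounds when predictions have finite precision.

Section 2 states the results and explains the ideas. Section 3 compares the costs, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2 Methodologies

We first define the cost and give two tools. We then treat discrete, continuous and independent features in turn.

### 2.1 Shapley values and prediction cost

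Let $M=\{1,\dots,p\}$. A model has *order $K$* if $f(y)=\sum_{|T|\le K}f_T(y_T)$ for arbitrary real functions $f_T$. Throughout, $k=\lceil K/2\rceil$ and $p\ge3K$. Constants depend only on $K$ unless stated otherwise.

A *hybrid* of an observation $x$ and a baseline $z$ is a point $(x_u,z_{\bar u})$ with $u\subseteq M$. Baseline SHAP (B-SHAP) is the Shapley value of the game $u\mapsto f(x_u,z_{\bar u})$. Let $y^t$ be the random hybrid that takes each coordinate from $x$ independently with probability $t$. By Owen (1972),

$$\phi_i(f;x,z)=\int_0^1 E\big[f(x_i,y^t_{-i})-f(z_i,y^t_{-i})\big]\,dt. \tag{1}$$

Kernel SHAP is the average of (1) over $z$ drawn from a background distribution $P$. In Sections 2.2 and 2.3, $P$ puts positive weights $w_z$ on $B$ rows. B-SHAP is the case $B=1$.

An algorithm knows $K$, $P$ and the $n$ observations. It evaluates $f$ at any points of $\mathbb R^p$, chosen adaptively, and must return all $np$ SHAP values exactly. The *cost* of the data is the least number of predictions with which this can be done for every order-$K$ model.

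The first tool is known. Its balanced form is due to Hu & Wang (2023), and its unbalanced form to Uribarri & Matakos (2026).

**Proposition 1.** Let $a+b=K$ with $a,b\ge0$. The values $\phi_i(f;x,z)$ are determined by the predictions at hybrids that differ from $x$ in at most $a$ features or from $z$ in at most $b$ features. If $a=0$, the first group is not needed.

The second tool gives our lower bounds. Let $G$ be the finite grid formed by the values that each feature takes in the data. Call $\mathcal Q\subseteq G$ *determining* if every order-$K$ model that vanishes on $\mathcal Q$ has all requested SHAP values equal to zero.

Call a linear space $\mathcal H$ of functions *exposed* if every nonzero $h\in\mathcal H$ has a pointwise multiple $gh$ that has order $K$ and a nonzero requested SHAP value.

**Proposition 2.** The cost equals the least size of a determining set, and is at least the dimension of every exposed space. A randomized algorithm with a smaller budget has success probability zero on some order-$K$ model.

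This is a dimension count in the style of Rao (1947), which Uribarri & Matakos use for a single game. That adaptivity does not help in linear problems is classical (Traub, Wasilkowski, & Woźniakowski, 1988). Our task is to find exposed spaces that grow with the data.

We repeatedly use one consequence of (1). Suppose $x_i\ne z_i$ and $h=\mathbf 1[y_i=x_i]\,g+h_0$ on the hybrids, where $g$ and $h_0$ do not depend on $y_i$. Then

$$\phi_i(gh;x,z)=\int_0^1E\big[g(y^t)^2\big]\,dt, \tag{2}$$

which is positive unless $g$ vanishes on every hybrid.

### 2.2 Computing SHAP with discrete features

Suppose each feature takes at most $L\ge2$ values in the data. This also covers continuous data when the model sees each feature only through $L$ known bins.

**Theorem 1.** The worst-case cost of B-SHAP for $n$ observations is

$$\Theta\Big(\max_{1\le s\le k}\ \min\big\{\,np^s,\ (pL)^{K+1-s}\big\}\Big). \tag{3}$$

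The expected cost has the same order when all entries of the observations are independent and uniform on $L$ levels.

The algorithm is simple. The hybrids near the baseline lie in one set that serves every observation, while the hybrids near an observation must be paid for $n$ times. We therefore lengthen the shared tail and shorten the other. The main content of the theorem is that no other choice of inputs does better.

**Example 1.** For binary features and $K=6$, one explanation costs $\Theta(p^3)$. Explaining $p^2$ observations costs $\Theta(p^4)$, and explaining $p^4$ observations costs $\Theta(p^5)$. Recovering the whole model costs $\Theta(p^6)$.

With several background rows, both tails can be shared.

**Theorem 2.**

(1) For all data and all weights, the cost of kernel SHAP is at most

$$\min\big\{(pL)^K,\ 2\sqrt{nB}\,(pL)^{(K+1)/2}\big\}.$$

(2) For all $n$ and $B$, there are binary data whose cost is

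$$\Omega\big(\min\big\{p^K,\ \sqrt{nB}\,p^{K/2}\big\}\big)$$

for every weight vector outside a finite union of proper linear subspaces.

For fixed $L$, the bounds differ by at most $O(\sqrt p)$. Neither power of $p$ can be improved in general, because the cost at $n=B=1$ is $\Theta(p^{\lceil K/2\rceil})$.

The lower bound explains the square root. An interaction can spend about $\log_p(nB)$ of its $K$ features on identifying one observation and one background row. The remaining features form a separate game for that pair, of order about $K-\log_p(nB)$. Each of the $nB$ games needs about $p^{K/2}/\sqrt{nB}$ predictions, and we show that these requirements add up.

### 2.3 Computing SHAP with continuous features

When feature values do not repeat, the values themselves identify the rows. None of the order has to be spent on identification, and the saving disappears.

**Theorem 3.** Suppose that in each feature the $n+B$ data values are distinct. For $K\ge3$ and any positive weights, the cost of kernel SHAP is

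$$\big(1+O(1/p)\big)\,\kappa\,nB\,\frac{p^k}{k!},$$

where $\kappa=1$ for odd $K$ and $\kappa=2$ for even $K$. For $K=2$, the cost lies between $nB(p-1)$ and $2nB(p+1)$.

This covers equal weights, and it holds almost surely for data drawn independently from a continuous distribution.

### 2.4 Computing SHAP with independent features

Hu & Wang also give a formula for kernel SHAP under independence, which requires the functional ANOVA decomposition. We consider this setting without the decomposition.

There is one observation $x$. The distribution $P$ draws each feature independently and uniformly from its column in a table with $B$ rows. It can have $B^p$ support points, so direct averaging is infeasible.

**Theorem 4.**

(1) The cost of kernel SHAP is $O(B^Kp^k)$.

(2) Suppose the predictions are integers of absolute value at most a known $W\ge2$. For every $\varepsilon>0$ there is $C=C(K,\varepsilon)$ such that

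$$C\,B^{K+\varepsilon}(1+p/B)^k(\log_2 W)^C$$

predictions suffice.

(3) Suppose that in each feature the $B+1$ data values are distinct. Then the cost is $\Omega(B^K(1+p/B)^k)$. For integer models with $W\ge(pB)^{K+1}$, every deterministic algorithm needs this many predictions up to a factor $O(\log(pB))$.

Part (2) applies after scaling to fixed-point models, such as tree ensembles whose leaf values are added without rounding. When $B\ge p$, all $p$ SHAP values then cost about as much as tabulating a single $K$-way component.

The method has two steps. We first write the SHAP values as signed sums over smaller models in which neighboring features are merged. In each small model, we arrange the background values according to a Reed–Muller code, so that one set of predictions gives the mean of every component.

**Example 2.** For an additive model, kernel SHAP depends only on the marginals of $P$. Part (2) therefore applies to an ordinary background of $B$ equally weighted rows. It needs $(p+B)B^\varepsilon$ predictions, times a polynomial in the bit length, where the usual method needs order $pB$.

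## 3 Cost comparison

Table 3-1 shows the size of the saving for binary features. The entries are counts from Proposition 1, not simulation results. The first row reuses no predictions. The last row uses $(a,b)=(2,4)$ for B-SHAP and $(3,3)$ for kernel SHAP.

**Table 3-1. Sufficient numbers of predictions for $p=100$, $L=2$ and $K=6$.**

| Method | $n=10{,}000,\ B=1$ | $n=B=1{,}000$ |
|---|---|---|
| Order-$K$ formula for each pair | $3.3\times10^9$ | $3.3\times10^{11}$ |
| Recovering the whole model | $1.3\times10^9$ | $1.3\times10^9$ |
| Shared tails | $5.5\times10^7$ | $3.3\times10^8$ |

Our theorems count predictions only. Combining the predictions takes additional arithmetic, which can dominate when $n$ and $B$ are very different. The coding method of Theorem 4 has large constants, and we regard it as an asymptotic result.

## 4 Future works

The prediction cost of exact SHAP depends on the data as well as on the order of the model. Three questions remain open.

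First, the lower bound of Theorem 2 uses general weights and is stated for a fixed number of levels. Equal weights, or growing $L$ with $B>1$, may allow further savings. Second, Theorem 4(2) uses modular arithmetic, and we do not know whether its bound holds for arbitrary real predictions. Third, our results assume that the order is at most $K$. It would be useful to know how much sharing is possible when higher interactions are small but nonzero.

## Appendix

### Proof of Proposition 1

The integrand in (1) is a polynomial in $t$ of degree at most $K-1$. Its $j$th derivative at $0$ involves only hybrids with at most $j+1$ coordinates taken from $x$. Its $j$th derivative at $1$ involves only hybrids with at most $j+1$ coordinates taken from $z$. By Hermite interpolation, the derivatives of orders below $b$ at $0$ and below $a$ at $1$ determine it. ∎

### Proof of Proposition 2

The SHAP values are linear in the restriction of $f$ to $G$. Hence the predictions on a determining set determine them.

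Conversely, suppose no set of at most $N$ points is determining. Let $V$ be the finite-dimensional space of order-$K$ models on $G$. Extend each to $\mathbb R^p$ by rounding every coordinate to the grid. This preserves the order, and lets us assume that all queries lie in $G$.

Fix an algorithm with budget $N$, its random seed, and a set $\mathcal Q\subseteq G$ of size at most $N$. The models with given values on $\mathcal Q$ form an affine subspace of $V$. If the algorithm queries exactly $\mathcal Q$ on one of them, it behaves identically on all of them. Since $\mathcal Q$ is not determining, its answer is correct on at most a proper affine subspace of these models.

There are finitely many sets $\mathcal Q$, so for each seed the algorithm succeeds on a null subset of $V$. By Fubini's theorem, it has success probability zero on almost every model.

Finally, let $\mathcal H$ be exposed and $|\mathcal Q|<\dim\mathcal H$. Some nonzero $h\in\mathcal H$ vanishes on $\mathcal Q$. Its multiple $gh$ shows that $\mathcal Q$ is not determining. ∎

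### Proof of Theorem 1

*Upper bound.* At most $(pL)^b$ grid points differ from a given point in at most $b$ features. Proposition 1 therefore gives the cost bounds

- $(pL)^K$ for $a=0$;
- $O(np^a+(pL)^{K-a})$ for $1\le a<k$;
- $O(np^k)$ for $a=k$, by treating the observations separately.

Let $a$ be the largest integer in $[1,k-1]$ with $np^a\le(pL)^{K-a}$, or $0$ if there is none. Using $a$ costs $O((pL)^{K-a})$, and using $a+1$ costs $O(np^{a+1})$. The smaller of these is the term $s=a+1$ of (3).

*A lower bound for every data set.* Label the levels $0,\dots,L-1$ so that $z=0$. A *pattern* $\pi$ assigns nonzero levels to a set of features, and its size is the size of that set. Write $\mathbf 1_\pi$ for the indicator that a point matches $\pi$. These indicators form a basis of the functions on $\{0,\dots,L-1\}^p$.

Fix $1\le s\le k$ and put $e=K+1-2s$. Split $M$ into nearly equal halves $M_1,M_2$. For each size-$s$ pattern $\pi$ in $M_2$, form a 0/1 matrix. Its rows are the observations matching $\pi$, its columns are the size-$e$ patterns in $M_1$, and its entries record matches. Let $r_\pi$ be its rank, and let $\mathcal A_\pi$ be the span of the indicators of $r_\pi$ independent columns.

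We claim that

$$\mathcal H=\Big\{\sum_\pi A_\pi\mathbf 1_\pi:\ A_\pi\in\mathcal A_\pi\Big\}$$

is exposed. For nonzero $h\in\mathcal H$, some $A_{\pi_0}$ is nonzero at an observation $x$ that matches $\pi_0$. Each size-$e$ pattern $\sigma$ satisfies $E\,\mathbf 1_\sigma(y^t)=t^e\mathbf 1_\sigma(x)$. So averaging $h(y^t)$ over the coordinates in $M_1$ gives $t^e\bar h(y^t)$, where

$$\bar h=\sum_{\pi\text{ matched by }x}A_\pi(x)\,\mathbf 1_\pi.$$

Choose a feature $i$ of $\pi_0$, and let $g$ be the coefficient of $\mathbf 1[y_i=x_i]$ in $\bar h$. Then $g$ has order $s-1$, depends only on $M_2\setminus i$, and is nonzero on some hybrid. The product $gh$ has order $(s-1)+(e+s)=K$. As in (2),

$$\phi_i(gh;x,z)=\int_0^1t^eE\big[g(y^t)^2\big]\,dt>0.$$

The cost is therefore at least $\sum_\pi r_\pi$.

*The ranks for random data.* Let $D=\binom{|M_1|}{e}(L-1)^e$ be the number of columns. Suppose the rows seen so far span a space of dimension at most $D/2$. Let $\mathcal N$ be the set of points of $\{0,\dots,L-1\}^{M_1}$ whose row would lie in this space. We bound $|\mathcal N|$ by the standard leading-monomial, or footprint, argument (Geil & Høholdt, 2000).

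View patterns as monomials in the variables $\mathbf 1[y_j=l]$, ordered first by size and then lexicographically. The combinations of size-$e$ indicators that vanish on $\mathcal N$ form a space of dimension at least $D/2$. They therefore have at least $D/2$ distinct leading patterns.

Suppose a pattern $\tau$ contains such a leading pattern $\sigma$. Multiply the corresponding combination by $\mathbf 1_{\tau\setminus\sigma}$. Its leading term becomes a nonzero multiple of $\mathbf 1_\tau$, and every other term becomes zero or an earlier pattern. Thus, on $\mathcal N$, $\mathbf 1_\tau$ is a combination of earlier indicators. It follows that $|\mathcal N|$ is at most the number of patterns containing no leading pattern.

Identify a point with the pattern of its nonzero coordinates. Choose a uniform point and a uniform set of $e$ features. With probability at least $2^{-e}$, the point is nonzero on that set. It then shows a uniform size-$e$ pattern, which is leading with probability at least $1/2$. Hence at least a fraction $2^{-e-1}$ of all points lie outside $\mathcal N$.

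Consequently, each new observation increases $r_\pi$ with probability at least $\theta=2^{-e-1}L^{-s}$, until $r_\pi$ reaches $m=\lceil D/2\rceil$. Let $X$ be binomial with parameters $n$ and $\theta$. Then

$$E\,r_\pi\ge E\min(X,m)\ge m\,E\big[1-(1-1/m)^X\big]\ge m\big(1-\exp(-n\theta/m)\big)\ge\tfrac12\min(n\theta,m).$$

There are $\Omega((pL)^s)$ patterns $\pi$. The expected cost is therefore $\Omega(\min\{np^s,(pL)^{e+s}\})$, and $e+s=K+1-s$. This proves both lower bounds. ∎

### Proof of Theorem 2

(1) Query every grid point within $a$ changes of an observation or within $b$ changes of a background row. By Proposition 1, these at most $n(pL)^a+B(pL)^b$ predictions determine B-SHAP for every pair, and hence kernel SHAP.

If $nB\le(pL)^K$, the number $\frac12(K+\log_{pL}(B/n))$ lies in $[0,K]$. Take $a$ to be a nearest integer. Both terms are then at most $\sqrt{nB}\,(pL)^{(K+1)/2}$.

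In all cases, the at most $(pL)^K$ grid points within $K$ changes of one point determine the model on $G$, by inclusion–exclusion. This is the smaller bound when $nB>(pL)^K$.

(2) Fix $\mathcal Q\subseteq G$. Consider the vectors $w$ such that $\sum_zw_z\phi_i(f;x,z)=0$ for all $i$, all observations $x$, and all order-$K$ models $f$ vanishing on $\mathcal Q$. They form a linear subspace, which is proper unless $\mathcal Q$ determines B-SHAP for every pair. There are finitely many $\mathcal Q$. It therefore suffices to bound the cost of computing B-SHAP for all pairs.

Let $\alpha,\beta\ge0$ and $s\ge1$ be integers with $\alpha+\beta+2s=K+1$. Split $M$ into nearly equal parts $M_1,M_2,M_3$, and choose the data as follows.

- Take $\min\{n,\binom{|M_1|}{\alpha}\}$ observations. Each $x$ is the indicator vector of $S_x\cup M_3$, for distinct $\alpha$-sets $S_x\subseteq M_1$.
- Take $\min\{B,\binom{|M_2|}{\beta}\}$ background rows. Each $z$ is the indicator vector of $T_z$, for distinct $\beta$-sets $T_z\subseteq M_2$.

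Repeat rows if necessary to reach $n$ and $B$. Let $\mathcal H$ consist of the sums over distinct pairs

$$h=\sum_{x,z}h_{xz}(y)\prod_{j\in S_x\cup T_z}y_j,$$

where each $h_{xz}$ is a homogeneous multilinear polynomial of degree $s$ in the features $M_3$. On the hybrids of a pair $(x,z)$, only its own term survives.

If $h_{xz}\ne0$, choose $i$ such that $g=\partial h_{xz}/\partial y_i\ne0$. Then $gh$ has order $K$, and

$$\phi_i(gh;x,z)=\int_0^1t^\alpha(1-t)^\beta E\big[g(y^t)^2\big]\,dt>0.$$

So $\mathcal H$ is exposed, and the cost is

$$\Omega\big(\min(n,p^\alpha)\min(B,p^\beta)\,p^s\big). \tag{4}$$

Put $\alpha_0=\lfloor\log_pn\rfloor$ and $\beta_0=\lfloor\log_pB\rfloor$. If $\alpha_0+\beta_0\ge K-1$, take $s=1$, $\alpha\le\alpha_0$ and $\beta\le\beta_0$. Then (4) is $\Omega(p^K)$.

Otherwise, $j=K+1-\alpha_0-\beta_0\ge3$. Consider two choices of $(\alpha,\beta,s)$:

- for odd $j$, take $(\alpha_0+1,\beta_0,\frac{j-1}2)$ and $(\alpha_0,\beta_0+1,\frac{j-1}2)$;
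- for even $j$, take $(\alpha_0,\beta_0,\frac j2)$ and $(\alpha_0+1,\beta_0+1,\frac j2-1)$.

In both cases, the two expressions in (4) have product $nBp^K$. One of them is at least $\sqrt{nB}\,p^{K/2}$. ∎

### Proof of Theorem 3

The upper bounds follow by applying Proposition 1 to each pair with $a=k$.

Let $K\ge3$, so that $k\ge2$. For a pair $(x,z)$ and a $k$-set $T$ with least element $i$, define

$$e_{xzT}(y)=\mathbf 1[y_i=x_i]\prod_{j\in T\setminus i}\mathbf 1[y_j=z_j].$$

This function vanishes on the hybrids of every other pair.

Let $h$ be a combination of these functions with a nonzero coefficient for some pair $(x,z)$. Let $i$ be the least feature occurring in the nonzero terms of that pair. Those terms sum to $\mathbf 1[y_i=x_i]\,g+h_0$, where neither $g$ nor $h_0$ depends on $y_i$.

Here $g$ is a nontrivial combination of products of $k-1\ge1$ indicators of values of $z$. It is nonzero on some hybrid of $(x,z)$, and zero on the hybrids of $(x,z')$ for every $z'\ne z$. By (2), the kernel SHAP value of $gh$ for observation $x$ and feature $i$ is

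$$w_z\int_0^1E\big[g(y^t)^2\big]\,dt>0.$$

Since $gh$ has order $2k-1$, the functions $e_{xzT}$ are independent and span an exposed space. Its dimension is $nB\binom pk$, which settles odd $K$.

For $K=2k$, restrict to $T\subseteq M\setminus\{p\}$ and use both $\mathbf 1[y_p=x_p]e_{xzT}$ and $\mathbf 1[y_p=z_p]e_{xzT}$. Choose a pair, and one of its two indicators $\chi$ of $y_p$, that carries a nonzero coefficient. Construct $g$ from those terms as above, and use the multiplier $\chi g$.

The product $\chi gh$ has order $2k$, since both indicators of $y_p$ involve the same feature. The integral gains a factor $t$ or $1-t$ and stays positive. The dimension is $2nB\binom{p-1}k$.

For $K=2$, use the $nB(p-1)$ functions $\mathbf 1[y_p=z_p]\mathbf 1[y_i=x_i]$ with $i<p$. If one has coefficient $c\ne0$, multiply by $\mathbf 1[y_p=z_p]$. The SHAP value for $x$ and $i$ is then $w_zc/2\ne0$. ∎

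### Proof of Theorem 4

Encode each feature by an index in $\{0,\dots,B\}$. Index $0$ stands for the value in $x$, and index $v\ge1$ for the value in row $v$. After averaging (1) over $P$, the coordinates of $y^t$ are independent and identically distributed.

*Step 1: merging features.* Fix an integer $\ell\ge1$ and put $q=k-1$. Divide $M$ into $\lceil p/\ell\rceil$ groups of at most $\ell$ features. We compute the SHAP values of one group $H$ at a time.

List the features outside $H$ in order. Divide the gaps between neighbors into $J\le\lceil p/\ell\rceil$ consecutive runs of at most $\ell$ gaps. For $C\subseteq\{1,\dots,J\}$, cut the list at all gaps in the runs belonging to $C$. Merge each resulting piece into one feature by forcing its members to share an index. The merged model $f^C$ has order $K$ and at most $(|C|+1)\ell+1$ features.

For $U\subseteq\{1,\dots,J\}$, let $\xi_c=\mathbf 1[c\notin U]$ and $\xi_0=1$. The number of maximal intervals of $U$ is $\nu=\sum_{c=1}^J\xi_{c-1}(1-\xi_c)$. Define $\mu$ by the multilinear expansion

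$$\prod_{j=1}^q(1-\nu/j)=\sum_C\mu(C)\prod_{c\in C}\xi_c.$$

Then $\mu$ is supported on $O((J+1)^q)$ sets, each of size at most $2q$. Whenever $U$ is a union of at most $q$ intervals,

$$\sum_{C:\,C\cap U=\emptyset}\mu(C)=\mathbf 1[U=\emptyset]. \tag{5}$$

We claim that kernel SHAP satisfies

$$\phi_i(f)=\sum_C\mu(C)\,\phi_i(f^C)\qquad(i\in H). \tag{6}$$

By linearity, it suffices to check one component $f_T$. If $i\notin T$, both sides vanish. Otherwise, $T$ has $\rho\le K-1$ features $j_1<\dots<j_\rho$ outside $H$.

Let $I_l$ be the nonempty interval of runs that meet the gaps between $j_l$ and $j_{l+1}$. These two features are merged exactly when $C\cap I_l=\emptyset$. By (1), $\phi_i(f_T^C)$ depends only on which of these merges occur. It is therefore a multilinear polynomial in the indicators $\mathbf 1[C\cap I_l=\emptyset]$, with constant term $\phi_i(f_T)$.

Each $I_l\cup I_{l+1}$ is an interval. So a nonempty union of the $I_l$ consists of at most $\lceil(\rho-1)/2\rceil\le q$ intervals. By (5), summing against $\mu$ keeps the constant term and removes all others. This proves (6).

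We have reduced the problem to $O((1+p/\ell)^k)$ models, each with at most $K\ell+1$ features. For $\ell=1$, each model is determined by its $O(B^K)$ values at points with at most $K$ nonzero indices. This proves part (1).

*Step 2: reduction to component totals.* Take $\ell=B$, and let $F$ be a merged model with $p'\le KB+1$ features. Inclusion–exclusion gives $F=\sum_{|T|\le K}F_T$, where $F_T$ depends only on $y_T$ and vanishes if one of these indices is $0$. Each $F_T$ is integer-valued, with $|F_T|\le2^KW$.

Put $m(T)=\sum_{v\in\{1,\dots,B\}^T}F_T(v)$. By (1),

$$\phi_i(F)=-\sum_{T\ni i}\frac{m(T)}{|T|\,B^{|T|}}.$$

It suffices to compute the integers $m(T)$.

*Step 3: the code.* We use the decoding of Reed–Muller codes by sums over parallel flats, an idea going back to Reed (1954). Fix an integer $d\ge1$ and a prime $r\ge d(KB+1)^{1/d}$, and put $\Delta=\lfloor(r-1)/d\rfloor$.

Since $(\Delta+1)^d\ge p'$, we can give the features distinct directions $\eta_j=(1,e_j)\in\mathbb F_r^{d+1}$ with $e_j\in\{0,\dots,\Delta\}^d$. Lagrange interpolation on this grid has total degree at most $d\Delta\le r-1$. Homogenizing gives forms $\gamma_i$ of degree $r-1$ with $\gamma_i(\eta_j)=\mathbf 1[i=j]$.

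A univariate polynomial of degree at most $r-1$ sums over $\mathbb F_r$ to minus its coefficient of degree $r-1$. Hence $\gamma_i$ sums to $-\mathbf 1[i=j]$ on every line with direction $\eta_j$.

There are $r^d\ge B$ such lines. Label $B$ of them $1,\dots,B$, and label the rest $0$. Let $y_j(\omega)$ be the label of the line through $\omega$. For every integer-valued $\psi$ with $\psi(0)=0$,

$$\sum_{\omega\in\mathbb F_r^{d+1}}\gamma_i(\omega)\,\psi(y_j(\omega))\equiv-\mathbf 1[i=j]\sum_{v=1}^B\psi(v)\pmod r. \tag{7}$$

*Step 4: extracting the totals.* Define

$$(\mathcal EF)(y)=\sum_i\big[F(y)-F(0,y_{-i})\big].$$

Then $\mathcal EF_T=|T|F_T$. For $1\le s\le K$, the model $F^{(s)}=\prod_{l=s+1}^K(l-\mathcal E)F$ therefore has order $s$, and its components of size $s$ are $(K-s)!\,F_T$. One value of $F^{(s)}$ costs at most $(p'+1)^{K-s}$ predictions.

Partition the features into $s$ classes. For each tuple $(\omega_1,\dots,\omega_s)$, give feature $j$ in class $l$ the index $y_j(\omega_l)$. Take the alternating sum of $F^{(s)}$ over the $2^s$ ways of resetting whole classes to $0$. This leaves $(K-s)!\sum_TF_T$, summed over the sets $T$ with one feature in each class.

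Choose a feature $i_l$ in each class $l$. Multiply by $\prod_l\gamma_{i_l}(\omega_l)$ and sum over all tuples. Applying (7) in each coordinate gives

$$(-1)^s(K-s)!\,m(\{i_1,\dots,i_s\})\pmod r.$$

The same predictions serve every choice of $i_1,\dots,i_s$.

A random partition separates a given $s$-set with probability $s!/s^s$. By a union bound, some family of $O(\log(2B))$ partitions separates every $s$-set, as in color-coding (Alon, Yuster, & Zwick, 1995).

The integers sought have absolute value at most $K!(2B)^KW$. Let $R=C_0(B^{1/d}+\log_2W)$, with $C_0=C_0(K,d)$ large. By the prime number theorem, the primes in $(R,2R]$ have product at least $\exp(R/2)$. The Chinese remainder theorem then recovers every $m(T)$.

Since $p'\le R^d$, the number of predictions for one merged model is

$$O\Big(R\log(2B)\sum_{s=1}^K(p'+1)^{K-s}(2R)^{(d+1)s}\Big)=O\big(R^{K(d+1)+2}\big),$$

with constants depending on $K$ and $d$. Taking $d\ge(K+2)/\varepsilon$ proves part (2).

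*Step 5: the lower bound.* It suffices to prove the two bounds $B^K$ and $\Omega(p^kB^{K-k})$.

For $v\in\{1,\dots,B\}^K$, the indicator of $(y_1,\dots,y_K)=v$ has order $K$ and $\phi_1=-1/(KB^K)\ne0$. A determining set must therefore contain a point matching each $v$. So must the queries that a deterministic algorithm for integer models makes on the zero model. This gives $B^K$.

For $K=2k-1$, use the functions

$$\mathbf 1[y_i=0]\prod_{j\in T\setminus i}\mathbf 1[y_j=v_j],\qquad |T|=k,\quad i=\min T,\quad v_j\in\{1,\dots,B\}.$$

Given a nontrivial combination $h$, let $i$ be the least feature that occurs, and let $g$ be the coefficient of $\mathbf 1[y_i=0]$. Then $g$ is nonzero at some grid point, and every grid point has positive probability for $0<t<1$. Averaging (2) over $P$ gives $\phi_i(gh)>0$.

For $K=2k$, restrict to $T\subseteq M\setminus\{p\}$ and multiply each function by each of the $B$ indicators $\mathbf 1[y_p=v]$, $v\ge1$. Choose a value $v$ that carries a nonzero coefficient, construct $g$ from its terms, and use the multiplier $\mathbf 1[y_p=v]\,g$. In both cases we obtain an exposed space of dimension $D$, where

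$$\binom{p-1}kB^{K-k}\le D\le p^kB^{K-k}.$$

Finally, suppose a deterministic algorithm for integer models makes $N<D/\log_2(D+1)$ queries on the zero model. The $2^D$ subset sums of our basis functions produce at most $(D+1)^N<2^D$ answer vectors. Two of them agree, so a nontrivial combination $h$ with coefficients in $\{0,\pm1\}$ vanishes at all queries.

The multiple of $h$ constructed above is integer-valued and bounded by $D^2\le(pB)^{K+1}\le W$. It has a nonzero SHAP value, yet the algorithm cannot distinguish it from the zero model. This proves part (3). ∎

## References

Alon, N., Yuster, R., & Zwick, U. (1995). Color-coding. *Journal of the ACM*, 42(4).

Geil, O., & Høholdt, T. (2000). Footprints or generalized Bezout's theorem. *IEEE Transactions on Information Theory*, 46(2).

Gorji, A., Amrollahi, A., & Krause, A. (2025). SHAP values via sparse Fourier representation. *NeurIPS*.

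Hu, L., & Wang, K. (2023). Computing SHAP efficiently using model structure information. arXiv preprint.

Jethani, N., Sudarshan, M., Covert, I., Lee, S.-I., & Ranganath, R. (2022). FastSHAP: Real-time Shapley value estimation. *ICLR*.

Lundberg, S., & Lee, S.-I. (2017). A unified approach to interpreting model predictions. *NeurIPS*.

Owen, G. (1972). Multilinear extensions of games. *Management Science*, 18(5).

Rao, C. R. (1947). Factorial experiments derivable from combinatorial arrangements of arrays. *Supplement to the Journal of the Royal Statistical Society*, 9(1).

Reed, I. S. (1954). A class of multiple-error-correcting codes and the decoding scheme. *Transactions of the IRE Professional Group on Information Theory*, 4(4).

Traub, J. F., Wasilkowski, G. W., & Woźniakowski, H. (1988). *Information-Based Complexity*. Academic Press.

Uribarri, G., & Matakos, A. (2026). The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325.

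Zern, A., Broelemann, K., & Kasneci, G. (2023). Interventional SHAP values and interaction values for piecewise linear regression trees. *AAAI*.
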